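\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\GV}{\operatorname{GV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bR}{\mathbf{R}}

\begin{document}
\title{Approximability of Heterogeneous Sensor Selection with Dithered Quantizers}
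\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensor selection methods usually replace a quantizer by additive noise of the same variance. An optimal estimator exploits the boundedness of the quantization error and can be far more accurate than this model predicts. We study selection for the mean squared error (MSE) of the optimal estimator. There are $K$ unknowns, linear measurements, independent Gaussian noise, and subtractively dithered uniform quantizers without overload. A prescribed number of sensors is taken from each of several classes. When every quota is at least $2K$ or takes its whole class, we give a deterministic polynomial-time algorithm whose selection has MSE within a factor $O(K)$ of the optimum. Its normalized generalized variance is within an absolute constant of the optimum. By contrast, the exact optimum of the additive noise model has no bounded guarantee even for $K=2$. The algorithm uses a convex metric that determines the MSE within a factor $O(K)$, and we prove that no quasi-convex function of the sensor counts achieves a better order. Large budgets, which make the Gaussian problem easy, do not help here. For a single class of identical quantizers and any polynomial budget of at least $2K$, approximating the MSE within any constant is NP-hard. Under the Dense versus Random conjecture, no polynomial-time algorithm attains the factor $K^{1-\epsilon}$, so the exponent of our guarantee is optimal.
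\end{abstract}

\section{Introduction}

Monitoring networks often combine accurate instruments with many cheap ones, and power and bandwidth allow only part of each class to be active. The classes differ in their thermal noise and in the resolution of their analog-to-digital converters. The designer must decide which sensors of each class to use so that an unknown parameter vector is estimated accurately.

Majumder, Pillai, and Mulleti \cite{MPM} formulated this task with one cardinality constraint per class. Their joint greedy algorithm attains half of the optimal value of a monotone submodular metric, and they bound its mean squared error (MSE) when the measurement matrix satisfies a spectral condition. They also simulate classes that differ in their number of quantization bits. Their analysis, however, describes a sensor by a noise variance and reconstructs by weighted least squares. This leaves open which quantized sensors should be selected when the measurements are decoded optimally.

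For least squares, selection is well understood. Convex relaxation \cite{JB} followed by rounding gives a $(1+\epsilon)$-approximation once the budget is large compared with the dimension $K$ \cite{ALSW,NST,LZ}. With unrestricted class quotas, the problem admits no reasonable approximation \cite{BX}. Recent work on bit allocation also adopts the additive noise model \cite{KTT}.

For quantized data, least squares is far from optimal. With $M$ dithered measurements in a fixed dimension, its MSE decays as $1/M$, whereas nonlinear estimators achieve $1/M^2$ \cite{RG,PW}. Finite-sample bounds for random measurement vectors are given in \cite{PW,YN,CS}, and the scalar problem with both Gaussian noise and dither is studied in \cite{RDG}. These works take the measurement vectors as given. The closest work on choosing them is by Lin, Martin, and Yang \cite{LMY}, who design experiments for non-regular models by optimizing a Hellinger lower bound on the risk. Optimizing a lower bound does not by itself control the error of the chosen design. We know of no earlier selection algorithm whose approximation factor for the optimal MSE of quantized sensors is bounded in terms of $K$ alone.

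Our contributions, all for the model of Section~\ref{sec:problem}, are the following.
\begin{itemize}
\item When every quota is at least $2K$ or takes its whole class, a polynomial-time algorithm approximates the optimal MSE within $O(K)$. The same selection approximates the optimal normalized generalized variance within $O(1)$. The factors do not depend on the numbers of sensors and classes, the noise levels, or the conditioning of the measurements.

\item The MSE stays hard to approximate at every polynomial budget of at least $2K$, even for one class. Every constant factor is NP-hard. The factor $K^{1-\epsilon}$ is unattainable under the Dense versus Random conjecture.

\item A convex metric determines the MSE of every selection within a factor $O(K)$. Unconditionally, no quasi-convex function of the sensor counts improves this order. Thus convex design theory, which is asymptotically exact for Gaussian noise, loses a factor of order $K$ for quantizers.

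\item With two classes and $K=2$, the best selection for the additive noise model can be worse than the optimum by a factor proportional to the budget.
\end{itemize}

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:additive} examines the additive noise model. Section~\ref{sec:alg} gives the algorithm, its guarantee, and the hardness results. Section~\ref{sec:metrics} relates the metrics to the estimation error, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

Bold letters denote vectors and matrices, and $\be_k$ is the $k$-th coordinate vector. The order $\preceq$ is the positive semidefinite order, and $\|\cdot\|$ is the Euclidean norm. We write $\mathcal N=\{1,\ldots,N\}$ and identify a subset of $\mathcal N$ with its indicator vector. Inputs to algorithms are rational.

\section{Problem Definition}\label{sec:problem}

Let $\bx\in\mathbb R^K$ be unknown. Sensor $j\in\mathcal N$ has a measurement vector $\ba_j\neq\mathbf 0$, a noise level $\sigma_j\ge0$, and a quantization step $\Delta_j\ge0$, with
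\[
D_j:=\sigma_j+\Delta_j>0 .
\]
The vectors $\ba_1,\ldots,\ba_N$ span $\mathbb R^K$. The sensor adds Gaussian noise and a known uniform dither to $\langle\ba_j,\bx\rangle$ and rounds to the nearest multiple of $\Delta_j$. The receiver subtracts the dither and obtains \cite{GS}
\begin{equation}\label{eq:model}
y_j=\langle\ba_j,\bx\rangle+\eta_j,\qquad \eta_j=\sigma_jg_j+\Delta_ju_j .
\end{equation}
Here the $g_j$ are standard Gaussian, the $u_j$ are uniform on $[-\frac12,\frac12]$, and all are independent. The subtraction loses no information, because $y_j$ determines the dither modulo $\Delta_j$. The case $\Delta_j=0$ is an unquantized sensor.

Call $\cT\subseteq\mathcal N$ \emph{spanning} if its vectors span $\mathbb R^K$. An estimator based on $(y_j)_{j\in\cT}$ is \emph{equivariant} if adding $\langle\ba_j,\bh\rangle$ to every $y_j$ adds $\bh$ to the estimate. The law of its error does not depend on $\bx$. The Pitman estimator $\hat\bx$ is the mean of the normalized likelihood. We use the following classical facts \cite{LC}. The estimator $\hat\bx$ is equivariant. It is unbiased conditionally on any statistic that these shifts leave unchanged. Its error covariance $\bR(\cT)$ is at most, in the order $\preceq$, the error second-moment matrix of every equivariant estimator. In particular, adding sensors cannot increase $\bR(\cT)$. Finally, $\hat\bx$ is minimax for squared error among all estimators.

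The MSE and the normalized generalized variance of a selection are
\[
\MSE(\cT)=\tr\bR(\cT),\qquad \GV(\cT)=\bigl(\det\bR(\cT)\bigr)^{1/K}.
\]
Both are infinite if $\cT$ is not spanning. The sensors are partitioned into classes $\cS_1,\ldots,\cS_L$ with sizes $N_i$ and quotas $1\le M_i\le N_i$. The budget is $M=\sum_iM_i$, and the problem is
\begin{equation}\tag{P1}\label{P1}
\min_{\cT\subseteq\mathcal N}\ \MSE(\cT)\quad\text{subject to}\quad|\cT\cap\cS_i|=M_i,\quad i=1,\ldots,L .
\end{equation}
In applications, $\sigma_j$ and $\Delta_j$ are constant within a class, but we do not need this.

\section{Selection Under the Additive Noise Model}\label{sec:additive}

The usual substitute for the objective of \eqref{P1} is the error of weighted least squares,
\[
\MSE_{\rm lin}(\cT)=\tr\Bigl(\sum_{j\in\cT}\frac{\ba_j\ba_j^{\sf T}}{\sigma_j^2+\Delta_j^2/12}\Bigr)^{-1}.
\]
Without quantization it equals $\MSE(\cT)$. For one class, it can be minimized within a factor $1+\epsilon$ in polynomial time when $M$ is at least a constant times $K/\epsilon$ \cite{LZ}. With quantization, even its exact minimizer can be a poor choice.

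\begin{proposition}\label{prop:additive}
For every perfect square $n\ge1$, there is an instance with $K=L=2$ and $M=n+5$ in which every minimizer of $\MSE_{\rm lin}$ has an MSE at least $n/175$ times the optimum. One quota equals $2K$, and the other takes its whole class.
\end{proposition}

\begin{proof}
Let all $\sigma_j=0$. Class 1 has step $1/n$ and quota 4. It contains four sensors with vector $\be_1/\sqrt n$ and four with vector $\be_2$. Class 2 has step 1 and is selected entirely. It contains $n$ sensors with vector $\be_1$ and one with vector $5\sqrt n\,\be_2$. If $r$ of the selected class 1 sensors measure $x_1$, then
\[
12\MSE_{\rm lin}=\frac1{(1+r)n}+\frac1{25n+(4-r)n^2}.
\]
This is $0.24/n$ for $r=4$ and exceeds $0.25/n$ otherwise. For $r=4$, only one sensor measures $x_2$, so $\MSE\ge1/(300n)$.

For $r=3$, estimate $x_2$ by its class 1 measurement. Estimate $x_1$ by the midrange of its class 2 measurements, that is, the average of the largest and the smallest. The midrange of $m$ uniform errors of unit width has variance
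\begin{equation}\label{eq:midrange}
\frac1{2(m+1)(m+2)}\le\frac1{2m^2}.
\end{equation}
Hence $\MSE\le1/(2n^2)+1/(12n^2)$, and the ratio is at least $n/175$.
\end{proof}

The additive model undervalues a large group of coarse quantizers, whose precision grows quadratically with its size. The algorithm of the next section accounts for this effect.

\section{A Joint Selection Algorithm for Quantized Sensor Networks}\label{sec:alg}

\subsection{Proposed Algorithm}

A \emph{design} is a vector $\mu\in\mathbb R_+^N$, and it is spanning if its support is. The relaxation of the constraints of \eqref{P1} is
\[
\mathcal P=\Bigl\{\mu\in[0,1]^N:\ \sum_{j\in\cS_i}\mu_j=M_i\ \text{for all }i\Bigr\}.
\]
We use two metrics. The first is a proxy for the MSE. With the convention $0/0=0$, put
\begin{gather}
Z(\mu)=\Bigl\{\sum_jf_j\ba_j:\ D_j|f_j|\le\mu_j\ \text{for all }j,\quad\sum_j\frac{\sigma_jD_jf_j^2}{\mu_j}\le1\Bigr\},\label{eq:Z}\\
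t_k(\mu)=\max\{t:\ t\be_k\in Z(\mu)\},\qquad\Psi(\mu)=\sum_{k=1}^K t_k(\mu)^{-2}.\notag
\end{gather}
The constraints in \eqref{eq:Z} are jointly convex in $(\ff,\mu)$. Therefore each $t_k$ is concave and nonnegative, and $\Psi$ is convex. The metric $\Psi$ is a two-point testing bound, in the spirit of \cite{LMY}.

The second metric is a proxy for the generalized variance. For $s\ge0$ and $\bF\succ0$, put
\[
\nu_j(s)=D_j(\sigma_j+s),\qquad s_j(\bF)=(\ba_j^{\sf T}\bF^{-1}\ba_j)^{1/2},\qquad
\bH_\mu(\bF)=\sum_j\frac{\mu_j\,\ba_j\ba_j^{\sf T}}{\nu_j(s_j(\bF))}.
\]
The quantity $\nu_j(s)$ acts as the noise variance of sensor $j$ when its input can be predicted to accuracy $s$. For spanning $\mu$, the map $\bH_\mu$ has a unique fixed point $\bG(\mu)\succ0$ (Lemma~\ref{lem:fixed}). When all $\sigma_j=0$, this is the matrix of the $\ell_1$ Lewis weights \cite{Lewis,CP}. Weights of this kind for other losses appear in \cite{JLLS}. Define
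\[
\Phi(\mu)=\inf_{\bF\succ0}\Bigl\{\ln\det\bF+\sum_j\mu_j\psi_j(s_j(\bF))\Bigr\},\qquad\psi_j(s)=\int_0^s\frac{2r\,dr}{\nu_j(r)} .
\]
As an infimum of affine functions, $\Phi$ is concave.

Algorithm~\ref{alg} optimizes the two metrics jointly over all classes. It then fixes the effective variances and selects sensors by the greedy barrier method of \cite{BSS,BDM}.

\begin{algorithm}[h]
\caption{Joint Selection of Quantized Sensors}\label{alg}
\begin{algorithmic}[1]
\STATE Find $\mu^A\in\mathcal P$ with $\Psi(\mu^A)\le5\min_{\mathcal P}\Psi$.
\STATE Find $\mu^D\in\mathcal P$ with $\Phi(\mu^D)\ge\max_{\mathcal P}\Phi-3K$.
\STATE Set $\mu=(\mu^A+\mu^D)/2$, $\bG=\bG(\mu)$, and $\bar\ba_j=\ba_j/\sqrt{\nu_j(s_j(\bG))}$.
\FOR{$i=1,\ldots,L$}
\STATE By Lemma~\ref{lem:round}, find $\cT_i\subseteq\cS_i$ of size $M_i$ with $\sum_{j\in\cT_i}\bar\ba_j\bar\ba_j^{\sf T}\succeq\frac1{68}\sum_{j\in\cS_i}\mu_j\bar\ba_j\bar\ba_j^{\sf T}$.
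\ENDFOR
\STATE Return $\cT^*=\bigcup_i\cT_i$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Guarantee}

\begin{theorem}\label{thm:alg}
There is an absolute constant $C$ with the following property. Suppose that every class satisfies $M_i\ge2K$ or $M_i=N_i$. Then Algorithm~\ref{alg} runs in deterministic polynomial time and returns a feasible set $\cT^*$ such that, for every feasible set $\cT$,
\[
\MSE(\cT^*)\le CK\,\MSE(\cT)\qquad\text{and}\qquad\GV(\cT^*)\le C\,\GV(\cT).
\]
\end{theorem}

The proof is in Appendix~\ref{app:alg}. Its constant is large, and we have not tried to reduce it.

A few high-precision sensors, as in the two-class setting of \cite{MPM}, can be handled by enumeration. Suppose that the classes violating the hypothesis have total quota $m$. Run the algorithm for each of the at most $N^m$ choices in those classes, skipping a choice if the remaining candidates do not span. Keep the run with the least $\Psi(\mu^A)$. The proof of Theorem~\ref{thm:alg} gives the same MSE guarantee for this run.

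\subsection{Analysis of Performance Guarantee}

In view of the Gaussian case, one might expect the factor $K$ to disappear as the budget grows. The next theorem addresses this. Its sharpest part uses an established conjecture on the densest subgraph problem \cite{BCCFV,CDK}, for which \cite{DMW} gives evidence from low-degree tests.

\begin{conjecture}[Dense versus Random]\label{conj}
Fix $0<\beta<\alpha<1$ and $0<\gamma<1/2$, and let $k=\lfloor n^\gamma\rfloor$. No randomized polynomial-time algorithm does both of the following with probability $1-o(1)$: reject the random graph $G(n,n^{\alpha-1})$, and accept each $n$-vertex graph that has a $k$-vertex subgraph of average degree at least $k^\beta$.
\end{conjecture}

\begin{theorem}\label{thm:hard}
Fix $0<\epsilon<1$ and a polynomial-time computable, polynomially bounded budget $M(K)\ge2K$. Restrict \eqref{P1} to $L=1$, $\sigma_j=0$, $\Delta_j=1$, and $M=M(K)$. No polynomial-time algorithm approximates this problem within
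\begin{enumerate}
\item[(a)] any constant factor, unless $\mathrm P=\mathrm{NP}$;
\item[(b)] the factor $2^{(\log_2K)^{1-\epsilon}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$;
\item[(c)] the factor $K^{1-\epsilon}$, if Conjecture~\ref{conj} holds.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Under the conjecture, the best polynomial-time factor for the instances of Theorem~\ref{thm:alg} therefore has exponent exactly one in $K$. For example, take $M=K^{10}$. Gaussian sensors can then be selected within a factor $1+o(1)$, while quantized sensors cannot be selected within $K^{0.99}$.

The difficulty comes from the quadratic growth of precision, which rewards concentrating the budget on a few measurements. Finding the best concentration contains a sparse representation problem.

\section{Performance Metrics and Convex Surrogates}\label{sec:metrics}

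We now connect $\Psi$ and $\Phi$ to the estimation error through the matrix $\bG$. The contraction argument in the first lemma follows \cite{CP}.

\begin{lemma}\label{lem:fixed}
Let $\mu$ be a spanning design.
\begin{enumerate}
\item[(a)] The map $\bH_\mu$ has a unique fixed point $\bG=\bG(\mu)\succ0$. With $s_j=s_j(\bG)$,
\begin{equation}\label{eq:trace}
\sum_j\mu_js_j^2/\nu_j(s_j)=K .
\end{equation}
\item[(b)] If $\bH_{\mu'}(\bG)\succeq\theta\bG$ for a design $\mu'$ and $0<\theta\le1$, then $\mu'$ is spanning and $\bG(\mu')\succeq\theta^2\bG$.
\item[(c)] $K\le\Phi(\mu)-\ln\det\bG\le2K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $\bH_\mu$ preserves $\preceq$. Since $\nu_j(\lambda s)\le\lambda\nu_j(s)$ for $\lambda\ge1$, we have $\bH_\mu(\lambda^2\bF)\preceq\lambda\bH_\mu(\bF)$ for such $\lambda$. Thus $\bH_\mu$ contracts by a factor $1/2$ in the complete metric
\[
d(\bF,\bF')=\min\{\ln\lambda:\ \lambda^{-1}\bF\preceq\bF'\preceq\lambda\bF\}.
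\]
Its iterates converge to a unique fixed point. Taking the trace of $\bG^{-1}\bH_\mu(\bG)=\mathbf I$ gives \eqref{eq:trace}.

(b) The hypothesis forces $\mu'$ to be spanning. For $\bF=\theta^2\bG$ we have $\bH_{\mu'}(\bF)\succeq\theta\bH_{\mu'}(\bG)\succeq\bF$. The iterates of $\bH_{\mu'}$ from $\bF$ therefore increase to $\bG(\mu')$.

(c) Both $\nu_j(s)$ and $s/\nu_j(s)$ are nondecreasing, so
\begin{equation}\label{eq:psi}
s^2/\nu_j(s)\le\psi_j(s)\le2s^2/\nu_j(s).
\end{equation}
In particular, $\psi_j$ grows linearly at infinity. Since $\mu$ is spanning, the expression defining $\Phi$ tends to infinity as $\bF$ leaves compact subsets of the positive definite cone. It thus has a minimizer. Setting its gradient with respect to $\bF^{-1}$ to zero gives $\bF=\bH_\mu(\bF)$, so the minimizer is $\bG$. Now apply \eqref{eq:trace} and \eqref{eq:psi}.
\end{proof}

The next two lemmas are proved in Appendix~\ref{app:est}. We write $\cI(\eta)=\int(p')^2/p$ for the Fisher information of a random variable $\eta$ with density $p$.

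\begin{lemma}\label{lem:fisher}
If $\eta=\sigma g+\Delta u$ as in \eqref{eq:model} and $\sigma>0$, then $\cI(\eta)\le4/(\sigma(\sigma+\Delta))$.
\end{lemma}

\begin{lemma}\label{lem:cov}
Every spanning set $\cT$ satisfies $\bR(\cT)\preceq144\,\bG(\cT)^{-1}$ and $\det\bR(\cT)\ge e^{-12K}/\det\bG(\cT)$.
\end{lemma}

\subsection{Near Optimality of the MSE with respect to $\Psi$}

\begin{theorem}\label{thm:psi}
Every spanning design $\mu$ satisfies
\begin{equation}\label{eq:GPsi}
\tr\bG(\mu)^{-1}\le2(K+1)\Psi(\mu).
\end{equation}
Every spanning set $\cT$ satisfies
\begin{equation}\label{eq:sandwich}
\Psi(\cT)/128\le\MSE(\cT)\le288(K+1)\Psi(\cT).
\end{equation}
\end{theorem}

\begin{proof}
Write $\bG=\bG(\mu)$, $s_j=s_j(\bG)$, and $\nu_j=\nu_j(s_j)$. Let $\ff$ satisfy the constraints in \eqref{eq:Z} with $\sum_jf_j\ba_j=t_k\be_k$. Since $\bG=\sum_j(\mu_j/\nu_j)\ba_j\ba_j^{\sf T}$, the Gauss--Markov inequality gives
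\[
t_k^2(\bG^{-1})_{kk}\le\sum_j\frac{f_j^2\nu_j}{\mu_j}=\sum_j\frac{\sigma_jD_jf_j^2}{\mu_j}+\sum_j\frac{s_jD_jf_j^2}{\mu_j}.
\]
The first sum on the right is at most 1. So is the part of the second sum with $s_j\le\sigma_j$. A term with $s_j>\sigma_j$ is at most $\mu_js_j/D_j\le2\mu_js_j^2/\nu_j$, so these terms total at most $2K$ by \eqref{eq:trace}. Dividing by $t_k^2$ and summing over $k$ proves \eqref{eq:GPsi}. With Lemma~\ref{lem:cov}, this gives the upper bound in \eqref{eq:sandwich}.

For the lower bound, fix $k$ and write $t_k=t_k(\cT)$. The convex body $Z(\cT)$ contains the origin in its interior. A supporting hyperplane at $t_k\be_k$ gives a vector $\bh$ with $h_k=1$ and $\max_{\mathbf v\in Z(\cT)}\langle\mathbf v,\bh\rangle=t_k$. The coefficients $\ff$ in \eqref{eq:Z} range over an intersection of two convex neighborhoods of the origin in $\mathbb R^\cT$. The support function of this intersection is the infimal convolution of the two support functions, and the infimum is attained. Hence $\langle\ba_j,\bh\rangle=z_j'+z_j''$ for $j\in\cT$, where $z_j''=0$ if $\sigma_j=0$ and
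\[
\sum_j\frac{|z_j'|}{D_j}+\Bigl(\sum_j\frac{(z_j'')^2}{\sigma_jD_j}\Bigr)^{1/2}=t_k .
\]
The density of $\eta_j$ is unimodal and is at most $\min\{1/\Delta_j,1/\sigma_j\}\le2/D_j$. Shifting the noise vector by $\delta\mathbf z'$ therefore changes its law by at most $2\delta\sum_j|z_j'|/D_j$ in total variation. Integrating the score along a segment shows that a shift by $\delta\mathbf z''$ changes it by at most $\frac\delta2(\sum_{j:\sigma_j>0}(z_j'')^2\cI(\eta_j))^{1/2}$. By Lemma~\ref{lem:fisher}, the laws of the measurements at $\bx=\mathbf0$ and $\bx=\delta\bh$ are within $2\delta t_k$ in total variation.

By equivariance and Chebyshev's inequality, the probabilities of the event $\{\hat x_k\ge\delta/2\}$ under these two laws differ by at least $1-4R_{kk}/\delta^2$. Taking $\delta=1/(4t_k)$ gives $R_{kk}\ge1/(128t_k^2)$. Summing over $k$ completes the proof.
\end{proof}

\subsection{Optimality of $\Psi$ among Convex Metrics}

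If several sensors are identical, $\Psi$ depends only on their total weight. Like the classical design criteria, it is thus a convex function of the numbers of sensors of each type. No function of this kind improves the order of the gap in \eqref{eq:sandwich}.

\begin{theorem}\label{thm:convex}
Let $K\ge3$ be odd, and let $M$ be a positive multiple of $3(K-1)$. There is a one-class network with $\sigma_j=0$ and $\Delta_j=1$ for which the following holds. If $\Gamma$ is a quasi-convex function of the numbers of sensors of each type, and $\Gamma\le\MSE\le\rho\,\Gamma$ on all spanning selections of size $M$, then $\rho\ge(K-1)/144$.
\end{theorem}

The proof is in Appendix~\ref{app:gadget}. It uses no complexity assumption.

\section{Conclusion}\label{sec:conclusion}

We studied the selection of dithered quantized sensors for the error of the optimal estimator. When each quota is at least $2K$ or takes its whole class, the MSE can be approximated within $O(K)$ and the normalized generalized variance within a constant. The order $K$ is optimal for quasi-convex metrics of the sensor counts. Its exponent is optimal for all polynomial-time algorithms under the Dense versus Random conjecture. From $\mathrm P\ne\mathrm{NP}$ alone we exclude only constant factors, and closing that gap remains open.

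\appendices

\section{Proofs of Lemmas \ref{lem:fisher} and \ref{lem:cov}}\label{app:est}

\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
Convolution does not increase Fisher information, so $\sigma^2\cI(\eta)\le1$. It remains to show that $\sigma\Delta\,\cI(\eta)\le3$ when $\Delta>0$. Let $\varphi$ be the standard Gaussian density. For $y\ge0$, put $\tau=(y-\Delta/2)/\sigma$ and $\tau'=(y+\Delta/2)/\sigma\ge|\tau|$. The density $p$ of $\eta$ satisfies
\[
|p'(y)|=\frac{\varphi(\tau)-\varphi(\tau')}{\sigma\Delta}\le\frac{\varphi(\tau)}{\sigma\Delta},\qquad
\frac{\sigma|p'(y)|}{p(y)}=\E[g\mid\tau\le g\le\tau']\le\E[g\mid g\ge\tau]\le1+\max\{\tau,0\}.
\]
Since $p$ is even, $\sigma\Delta\,\cI(\eta)\le2\int\varphi(\tau)(1+\max\{\tau,0\})\,d\tau<3$.
\end{proof}

We use the theorem of Marcus, Spielman, and Srivastava \cite[Cor.~1.5]{MSS}. It states that if $\sum_j\mathbf v_j\mathbf v_j^{\sf T}=\mathbf I$ and $\|\mathbf v_j\|^2\le\delta$, then the vectors can be split into two parts, each with $\sum\mathbf v_j\mathbf v_j^{\sf T}\preceq(2^{-1/2}+\delta^{1/2})^2\mathbf I$. By adding short vectors, the same holds when $\sum_j\mathbf v_j\mathbf v_j^{\sf T}\preceq\mathbf I$. Applying this theorem recursively is a known technique \cite{FY}. We combine it with sample splitting and with a correction of predicted measurements related to \cite{RG}.

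\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Write $\bG=\bG(\cT)$, $s_j=s_j(\bG)$, $\nu_j=\nu_j(s_j)$, and $z_j=\langle\ba_j,\bx\rangle$.

\emph{Upper bound.} We use strong induction on $|\cT|$. Let $\cT_0=\{j\in\cT:s_j^2/\nu_j>1/40\}$. For $j\in\cT_0$, the inequality $\nu_j\ge D_js_j$ gives $s_j>D_j/40$. Hence $\E\eta_j^2\le D_j^2\le40\nu_j$. Put $\tilde y_j=y_j$ for these sensors.

Apply the theorem above to the vectors $\bG^{-1/2}\ba_j/\sqrt{\nu_j}$ with $j\in\cT\setminus\cT_0$. Since $(2^{-1/2}+40^{-1/2})^2<3/4$, we obtain a partition $\cT\setminus\cT_0=\cT_1\cup\cT_2$ with
\[
\bH_{\cT\setminus\cT_r}(\bG)\succeq\bG/4,\qquad r=1,2.
\]
Fix $r\in\{1,2\}$ with $\cT_r\ne\varnothing$. Lemma~\ref{lem:fixed}(b) and the induction hypothesis give $\bR(\cT\setminus\cT_r)\preceq48^2\bG^{-1}$. For $j\in\cT_r$, let $\hat z_j$ be the prediction of $z_j$ by the Pitman estimator of $\cT\setminus\cT_r$. Then $\E|z_j-\hat z_j|\le48s_j$. Define
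\[
\tilde y_j=\hat z_j+\Delta_j\operatorname{round}\bigl((y_j-\hat z_j)/\Delta_j\bigr),
\]
with $\tilde y_j=y_j$ if $\Delta_j=0$.

The variable $v=z_j+\sigma_jg_j-\hat z_j$ is independent of $u_j$. Given $v$, the variable $\Delta_j\operatorname{round}(v/\Delta_j+u_j)$ has mean $v$. Its variance is $\Delta_j^2q(1-q)\le\Delta_j|v|$, where $q$ is the fractional part of $v/\Delta_j$. Conditionally on the noise outside $\cT_r$, the errors $\tilde y_j-z_j$ with $j\in\cT_r$ are therefore independent and centered. In particular they are uncorrelated, and
\[
\E(\tilde y_j-z_j)^2\le\sigma_j^2+\Delta_j(\sigma_j+48s_j)\le48\nu_j .
\]
The estimator $\bG^{-1}\sum_{j\in\cT}\ba_j\tilde y_j/\nu_j$ is equivariant. Its error is a sum of three terms, one for each of $\cT_0,\cT_1,\cT_2$. The second-moment matrix of such a sum is at most three times the sum of the three second-moment matrices. Hence
\[
\bR(\cT)\preceq3\,\bG^{-1}\Bigl(\sum_{j\in\cT}\frac{48\nu_j}{\nu_j^2}\ba_j\ba_j^{\sf T}\Bigr)\bG^{-1}=144\,\bG^{-1}.
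\]
The hypothesis was used only for proper spanning subsets of $\cT$, so this also covers the base case.

\emph{Lower bound.} Let $\bx$ be Gaussian with covariance $\bG^{-1}$ and independent of the noise, and let $h$ denote differential entropy. The error $\bx-\hat\bx$ has covariance $\bR(\cT)$, so the mutual information satisfies
\[
I(\bx;\mathbf y)\ge h(\bx)-h(\bx-\hat\bx)\ge-\tfrac12\ln\det\bigl(\bG\bR(\cT)\bigr).
\]
On the other hand, $I(\bx;\mathbf y)\le\sum_{j\in\cT}[h(\eta_j+s_jg)-h(\eta_j)]$ for an independent standard Gaussian $g$. Lemma~\ref{lem:fisher} with noise level $(\sigma_j^2+r^2)^{1/2}$ gives $\cI(\eta_j+rg)\le4\sqrt2/\nu_j(r)$. By de Bruijn's identity, \eqref{eq:psi}, and \eqref{eq:trace},
\[
I(\bx;\mathbf y)\le\sum_{j\in\cT}\int_0^{s_j}r\,\cI(\eta_j+rg)\,dr\le2\sqrt2\sum_{j\in\cT}\psi_j(s_j)\le4\sqrt2K<6K .
\]
Comparing the two bounds proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

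We use the dual set sparsification lemma of \cite{BDM}. Suppose that $\sum_{j=1}^n\mathbf v_j\mathbf v_j^{\sf T}=\mathbf I_d$ and $\sum_{j=1}^n\mathbf w_j\mathbf w_j^{\sf T}=\mathbf I_\ell$, and let $d<m\le n$. Then a deterministic polynomial-time algorithm finds weights $\lambda_j\ge0$, at most $m$ of them nonzero, with
\begin{equation}\label{eq:BDM}
\sum_j\lambda_j\mathbf v_j\mathbf v_j^{\sf T}\succeq\bigl(1-\sqrt{d/m}\bigr)^2\mathbf I_d,\qquad
\sum_j\lambda_j\mathbf w_j\mathbf w_j^{\sf T}\preceq\bigl(1+\sqrt{\ell/m}\bigr)^2\mathbf I_\ell .
\end{equation}

\begin{lemma}\label{lem:round}
If $M_i\ge2K$ or $M_i=N_i$, then the set $\cT_i$ in Step 5 of Algorithm~\ref{alg} exists and can be found in polynomial time.
\end{lemma}

\begin{proof}
A set of size at most $M_i$ suffices, since it can be padded. If the support of $\mu$ in $\cS_i$ has at most $M_i$ elements, take all of it.

Otherwise $M_i\ge2K$. Start with one bin for each element of the support, and merge two bins whenever their total $\mu$-weight is at most 1. At the end, every bin has weight at most 1 and any two have total weight above 1. So there are $\ell\le2M_i$ bins. If $j$ lies in bin $b$, of weight $\omega_b$, put $\mathbf w_j=\sqrt{\mu_j/\omega_b}\,\be_b$.

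Let $\mathbf X=\sum_{j\in\cS_i}\mu_j\bar\ba_j\bar\ba_j^{\sf T}$, and put $\mathbf v_j=\sqrt{\mu_j}\,\mathbf X^{-1/2}\bar\ba_j$, working in the range of $\mathbf X$. Apply \eqref{eq:BDM} with $m=M_i$. The second inequality gives $\lambda_j\mu_j\le(1+\sqrt2)^2$. The first then gives
\[
\sum_{j:\lambda_j>0}\bar\ba_j\bar\ba_j^{\sf T}\succeq\frac{(1-2^{-1/2})^2}{(1+\sqrt2)^2}\,\mathbf X\succeq\frac{\mathbf X}{68}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Summing Step 5 over the classes gives $\bH_{\cT^*}(\bG)\succeq\bG/68$. By Lemmas~\ref{lem:fixed}(b) and \ref{lem:cov},
\begin{equation}\label{eq:Rstar}
\bR(\cT^*)\preceq C_1\bG^{-1},\qquad C_1=144\cdot68^2 .
\end{equation}
Let $\cT$ be feasible. We may assume that it is spanning.

\emph{MSE.} Since $t_k$ is concave and nonnegative, $t_k(\mu)\ge t_k(\mu^A)/2$. Thus $\Psi(\mu)\le4\Psi(\mu^A)\le20\Psi(\cT)$. By \eqref{eq:Rstar} and Theorem~\ref{thm:psi},
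\[
\MSE(\cT^*)\le2C_1(K+1)\Psi(\mu)\le5120\,C_1(K+1)\MSE(\cT).
\]

\emph{Generalized variance.} Since $\mu\ge\mu^D/2$, Lemma~\ref{lem:fixed}(b) gives $\bG\succeq\bG(\mu^D)/4$. By Lemma~\ref{lem:fixed}(c),
\[
\ln\det\bG(\mu^D)\ge\Phi(\mu^D)-2K\ge\Phi(\cT)-5K\ge\ln\det\bG(\cT)-4K .
\]
Together with \eqref{eq:Rstar} and Lemma~\ref{lem:cov}, this gives $\GV(\cT^*)\le4e^{16}C_1\GV(\cT)$.

\emph{Running time.} Let $\mu^0_j=M_i/N_i$ for $j\in\cS_i$. By the two averaging arguments just used, replacing a design $\mu'$ by $(\mu'+\mu^0)/2$ multiplies $\Psi$ by at most 4 and lowers $\Phi$ by at most $(1+\ln4)K$. In Steps 1 and 2 it therefore suffices to optimize over $(\mathcal P+\mu^0)/2$, with relative error $1/4$ for $\Psi$ and additive error $K/2$ for $\Phi$.

On the larger set $[1/(4N),2]^N$, the quantities $\Psi$, $1/\Psi$, and $|\Phi|$ are at most exponential in a polynomial of the input length. Both metrics can be evaluated there to any prescribed precision in polynomial time. Indeed, $t_k$ is the value of a bounded convex program, and each application of $\bH_\mu$ halves the distance $d$ to $\bG(\mu)$. The ellipsoid method \cite{GLS} thus performs Steps 1 and 2 in polynomial time. The remaining steps need only constant relative accuracy, which affects only the value of $C$.
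\end{proof}

\section{A Sparse Representation Network and the Proof of Theorem \ref{thm:convex}}\label{app:gadget}

Let $\bB=[\bb_1,\ldots,\bb_J]$ be a rational $d\times J$ matrix of rank $d$. Let $\bc\in\mathbb Q^d$ be nonzero, say with $c_1\ne0$, and let $\tau>0$ be rational. Introduce parameters $\boldsymbol\xi\in\mathbb R^d$ and $\boldsymbol\zeta,\boldsymbol\zeta'\in\mathbb R^J$, so that $K=d+2J\le3J$. For each $j\le J$ there are three sensor types, $(j,1)$, $(j,2)$, and $(j,3)$, which measure
\[
\langle\bb_j,\boldsymbol\xi\rangle-\zeta_j-\zeta_j',\qquad\zeta_j,\qquad\zeta_j',
\]
respectively. The network has $M$ copies of each type, all with $\sigma=0$ and $\Delta=1$.

The unknown $\bx$ is an invertible linear function of these parameters. Its first coordinate is $x_1=\langle\bc,\boldsymbol\xi\rangle$. Its other coordinates are $\delta$ times the parameters other than $\xi_1$. One sensor of each type determines all the parameters. We can therefore compute in polynomial time a rational $\delta>0$ such that least squares, using one sensor of each type, estimates $x_2,\ldots,x_K$ with total variance at most $\tau$.

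The three types smooth the noise, because a sum of three uniform variables has finite Fisher information. This fact, and the use of Brunn's theorem to prove it, are taken from \cite{BCG}.

\begin{lemma}\label{lem:gadget}
Let $\cT$ contain $m_{jr}\ge1$ sensors of each type $(j,r)$. Put $m_j=\sum_rm_{jr}$ and $q_j=\min_rm_{jr}$. Then
\[
\min_{\bB\ff=\bc}\ \sum_j\frac{f_j^2}{m_j^2}\ \le\ \MSE(\cT)\ \le\ \tau+\frac32\min_{\bB\ff=\bc}\ \sum_j\frac{f_j^2}{q_j^2}.
\]
\end{lemma}

\begin{proof}
Let $Y_j$ be the sum of the midranges of the three types with index $j$. It equals $\langle\bb_j,\boldsymbol\xi\rangle$ plus a centered error, whose variance is at most $3/(2q_j^2)$ by \eqref{eq:midrange}. If $\bB\ff=\bc$, estimate $x_1$ by $\sum_jf_jY_j$ and the other coordinates by least squares as above. This estimator is equivariant, which proves the upper bound.

For the lower bound, let $\ell_{jr}$ be one minus the range of the measurements of type $(j,r)$. These variables are independent and are unchanged by shifts of $\bx$. If $m_{jr}=1$, then $\ell_{jr}=1$. Otherwise $\ell_{jr}$ has the $\operatorname{Beta}(2,m_{jr}-1)$ law. In both cases $\E[1/\ell_{jr}]=m_{jr}$. Given all the $\ell_{jr}$, the midrange errors are independent and uniform on centered intervals of these lengths.

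The likelihood, and hence $\hat x_1$, depends only on the ranges and midranges. Shifts of $\boldsymbol\zeta$ and $\boldsymbol\zeta'$ preserve $x_1$ and move the midranges arbitrarily, subject to fixed sums $Y_j$. By equivariance, $\hat x_1$ is a function of the $\ell_{jr}$ and the $Y_j$. It is unbiased given the $\ell_{jr}$, with a conditional variance that does not depend on $\bx$.

Let $p$ be the density of a sum of independent uniform variables of lengths $\ell_1,\ell_2,\ell_3$. By Brunn's theorem, $\sqrt p$ is concave on its support. At a small distance $t$ from either endpoint, $p=t^2/(2\ell_1\ell_2\ell_3)$. Hence $|(\sqrt p)'|\le(2\ell_1\ell_2\ell_3)^{-1/2}$. Since $p\le1/\ell_1$, we also have $\int|(\sqrt p)'|\le2/\sqrt{\ell_1}$. The Fisher information of $p$ is therefore
\[
4\int\bigl((\sqrt p)'\bigr)^2\le\frac{4\sqrt2}{\ell_1\sqrt{\ell_2\ell_3}}\le2\sqrt2\Bigl(\frac1{\ell_1\ell_2}+\frac1{\ell_1\ell_3}\Bigr).
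\]
So the conditional Fisher information $\cI_j$ of the error in $Y_j$ satisfies $\E\cI_j\le2\sqrt2\,m_{j1}(m_{j2}+m_{j3})\le m_j^2$.

The function $\sqrt p$ is Lipschitz with compact support. The conditional model is thus differentiable in quadratic mean, and the Cram\'er--Rao inequality applies \cite{IH}. Combining it with Jensen's inequality gives
\[
\operatorname{Var}\hat x_1\ge\E\,\bc^{\sf T}\Bigl(\sum_j\cI_j\bb_j\bb_j^{\sf T}\Bigr)^{-1}\bc
\ge\bc^{\sf T}\Bigl(\sum_jm_j^2\bb_j\bb_j^{\sf T}\Bigr)^{-1}\bc=\min_{\bB\ff=\bc}\sum_j\frac{f_j^2}{m_j^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Take $d=1$, $J=(K-1)/2$, and $\bb_j=\bc=1$. Write $M=6Jq$ and let $\tau=1/(2J^2q^2)$. Let $\cT_j$ contain $(J+1)q$ sensors of each type with index $j$, and $q$ sensors of every other type. It has size $M$, and Lemma~\ref{lem:gadget} with $\ff=\be_j$ gives $\MSE(\cT_j)\le2/(Jq)^2$.

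The average of these $J$ count vectors is the count vector of a selection $\bar\cT$ with $2q$ sensors of each type. Lemma~\ref{lem:gadget} and quasi-convexity give
\[
\frac1{36Jq^2}\le\MSE(\bar\cT)\le\rho\,\Gamma(\bar\cT)\le\rho\max_j\Gamma(\cT_j)\le\frac{2\rho}{J^2q^2}.
\]
Hence $\rho\ge J/72=(K-1)/144$.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

Put $\kappa(\ff)=(\sum_j|f_j|^{2/3})^3$. Exact minimization of $\kappa$ under linear equations is known to be NP-hard \cite{GJY}. We reduce its approximate minimization to \eqref{P1} and then construct systems with large gaps. We use $\kappa(\ff)\ge\|\ff\|_1^2$ and H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\kappa(\ff)\le\Bigl(\sum_jm_j\Bigr)^2\sum_j\frac{f_j^2}{m_j^2}\qquad(m_j>0).
\end{equation}

\begin{lemma}\label{lem:reduce}
Suppose that the problem in Theorem~\ref{thm:hard} has a polynomial-time $\rho(K)$-approximation, with $\rho$ nondecreasing. Given a consistent rational system $\bB\ff=\bc$ in $J$ variables with $\bc\ne\mathbf0$, one can find in polynomial time a solution with $\kappa(\ff)\le868\rho(3J)\kappa^*$, where $\kappa^*$ is the minimum of $\kappa$ over all solutions.
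\end{lemma}

\begin{proof}
Delete redundant equations, and build the network of Appendix~\ref{app:gadget} with $M=M(K)$ and
\[
\tau=\frac{\|\bc\|^2}{M^2\max_j\|\bb_j\|^2}\le\frac{\kappa^*}{M^2}.
\]
Note that $M\ge2K\ge4J$. Let $\ff^*$ attain $\kappa^*$. For each $j$, select
\[
q_j=1+\Bigl\lfloor\frac{M|f_j^*|^{2/3}}{12(\kappa^*)^{1/3}}\Bigr\rfloor
\]
sensors of each type with index $j$. This uses at most $3J+M/4\le M$ sensors, and we pad the selection to size $M$. By Lemma~\ref{lem:gadget}, the optimal MSE is at most $\tau+216\kappa^*/M^2\le217\kappa^*/M^2$.

Run the approximation algorithm, and add one sensor of each type missing from its output. The resulting set has at most $2M$ sensors and an MSE of at most $217\rho(3J)\kappa^*/M^2$. For its counts $m_j$, compute the solution $\ff$ that minimizes $\sum_jf_j^2/m_j^2$. By \eqref{eq:holder} and Lemma~\ref{lem:gadget}, $\kappa(\ff)\le4M^2\cdot217\rho(3J)\kappa^*/M^2$.
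\end{proof}

In both reductions below, an inconsistent linear system is rejected at once. The gaps are large enough that $\kappa(\ff)$ need only be evaluated within a factor 2.

\subsection{Parts (a) and (b)}

A projection game consists of a bipartite graph with edge set $E$, label sets for its two sides, and a map $\pi_e$ from left labels to right labels for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use the PCP theorem \cite{ALMSS} with parallel repetition \cite{Raz}. For every integer $\ell\ge1$, they map a 3SAT formula of size $n$, in time $n^{O(\ell)}$, to a projection game. All its edges can be satisfied if the formula is satisfiable. Otherwise at most a fraction $2^{-\ell}$ can be satisfied.

We encode the game by linear equations in the manner of \cite{ABSS}. There is a variable $f_{e,a}$ for each edge $e$ and left label $a$. The equations state, for $e=(u,v)$, that
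\begin{itemize}
\item $\sum_af_{e,a}=1$;
\item $f_{e,a}$ depends only on $(u,a)$, and we call it $f_u(a)$;
\item $\sum_{a:\pi_e(a)=b}f_{e,a}$ depends only on $(v,b)$, and we call it $f_v(b)$.
\end{itemize}
A labeling that satisfies all edges gives a solution with $\kappa=|E|^3$.

Conversely, take any solution and define $g$ by $\kappa(\ff)=(g|E|/2)^3$. At least half of the edges satisfy $\sum_a|f_{e,a}|^{2/3}\le g$, and we call these edges good. Give each right vertex $v$ a label $b_v$ that maximizes $|f_v(b)|$. Let $e=(u,v)$ be good. By subadditivity, $\sum_b|f_v(b)|^{2/3}\le g$, so
\[
1\le\sum_b|f_v(b)|\le g\,|f_v(b_v)|^{1/3}.
\]
It follows that
\[
g^{-3}\le\sum_{a:\pi_e(a)=b_v}|f_u(a)|\le g\max_{a:\pi_e(a)=b_v}|f_u(a)|^{1/3}.
\]
Thus the list $\{a:|f_u(a)|\ge g^{-12}\}$ contains a preimage of $b_v$. Each member contributes at least $g^{-8}$ to $\sum_a|f_u(a)|^{2/3}$, so the list has at most $g^9$ members. Labeling each left vertex at random from its list, or arbitrarily if the list is empty, satisfies an expected fraction of at least $g^{-9}/2$ of the edges. For an unsatisfiable formula, every solution therefore has
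\[
\kappa(\ff)\ge2^{(\ell-10)/3}|E|^3 .
\]

Here $J=n^{O(\ell)}$. If $\rho$ is constant, a large constant $\ell$ and Lemma~\ref{lem:reduce} decide 3SAT in polynomial time, which proves (a). For (b), take $\ell=\lceil(\log_2n)^{1/\epsilon}\rceil$. Then
\[
\log_2\rho(3J)=O\bigl((\ell\log n)^{1-\epsilon}\bigr)=O(\ell^{1-\epsilon^2})=o(\ell),
\]
so 3SAT is decided in time $2^{\operatorname{polylog}n}$. \hfill$\blacksquare$

\subsection{Part (c)}

We use a Tanner code over the reals, a construction applied in \cite{GLR} to obtain subspaces whose vectors are well spread. Take $\alpha=\gamma=\epsilon/6$ and $\beta=\alpha/2$ in Conjecture~\ref{conj}, and put
\[
r=\lceil2/\alpha\rceil,\qquad w=\lceil160r^2\ln n\rceil,\qquad t=\lfloor n^{1-2\alpha}/2\rfloor .
\]
Let $E$ be the edge set of the input graph. If $|E|>n^{1+\alpha}$, accept. For the random graph this has probability $o(1)$. Otherwise draw independent uniform vectors $\bg_e\in\{-1,1\}^w$ for $e\in E$, and form the system
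\begin{equation}\label{eq:tanner}
\sum_{e\in E}f_e=1,\qquad\sum_{e\ni u}f_e\bg_e=\mathbf0\quad\text{for every vertex }u .
\end{equation}

\emph{Dense case.} Let $E'$ be the edge set of a subgraph on $k$ vertices, with $k^{1+\beta}/2\le m:=|E'|\le k^2$. Restrict the variables to $E'$. Let $\boldsymbol\Pi$ be the orthogonal projector in $\mathbb R^{E'}$ onto the row space of the vertex equations. Its rank is at most $kw$. Replacing $\bg_e$ by $-\bg_e$ preserves the distribution and changes the signs of the off-diagonal entries in row $e$ of $\boldsymbol\Pi$. All off-diagonal entries thus have mean zero, and
\[
\E\|\boldsymbol\Pi\mathbf1\|^2=\E\tr\boldsymbol\Pi\le kw=o(m).
\]
With probability $1-o(1)$, the vector $\ff'=\mathbf1-\boldsymbol\Pi\mathbf1$ therefore has $\langle\mathbf1,\ff'\rangle=\|\ff'\|^2\ge m/2$. Then $\ff=\ff'/\|\ff'\|^2$, extended by zero, solves \eqref{eq:tanner} and has $\|\ff\|^2\le2/m$. Applying \eqref{eq:holder} on $E'$ with unit weights gives
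\begin{equation}\label{eq:yes}
\kappa^*\le m^2\|\ff\|^2\le2k^2\le2n^{2\alpha}.
\end{equation}

\emph{Random case.} Let $p=n^{\alpha-1}$. For $1\le s\le2t$, the probability that some $s$ vertices span at least $rs$ edges is at most
\[
n^s\Bigl(\frac{esp}{2r}\Bigr)^{rs}\le n^sn^{-\alpha rs}\le n^{-s}.
\]
These probabilities sum to $o(1)$. So, with probability $1-o(1)$, every set of $m\le t$ edges touches at least $m/r$ vertices. By Hall's theorem, any set of at most $t$ edges can then be assigned to endpoints so that each vertex receives at most $r$ edges.

By Hoeffding's inequality, two distinct edges have $|\langle\bg_e,\bg_{e'}\rangle|>w/(4r)$ with probability at most $2n^{-5}$. With probability $1-o(1)$, this happens for no pair. Assume both events, and let $\ff$ solve \eqref{eq:tanner}. For $e\ni u$, taking the inner product of the equation at $u$ with $\bg_e$ gives
\[
|f_e|\le\frac1{4r}\sum_{e'\ni u}|f_{e'}| .
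\]
Sum this inequality over any set of at most $t$ edges, using the assigned endpoints. Each vertex is used at most $r$ times and each edge has two endpoints, so the set carries at most half of $\|\ff\|_1$. The entries other than the $t$ largest thus have total magnitude at least $\|\ff\|_1/2$, and each has magnitude at most $\|\ff\|_1/(2t)$. Hence
\[
\sum_e|f_e|^{2/3}\ge\frac{\|\ff\|_1}2\Bigl(\frac{2t}{\|\ff\|_1}\Bigr)^{1/3}.
\]
Since $\|\ff\|_1\ge1$, every solution satisfies
\begin{equation}\label{eq:no}
\kappa(\ff)\ge t/4 .
\end{equation}

\emph{The test.} Suppose that a $K^{1-\epsilon}$-approximation exists, and apply Lemma~\ref{lem:reduce} to \eqref{eq:tanner}. Here $J\le n^{1+\alpha}$ and $\epsilon=6\alpha$, so $\rho(3J)\le3n^{1-5\alpha}$. In the dense case, \eqref{eq:yes} shows that we obtain a solution with $\kappa(\ff)=O(n^{1-3\alpha})=o(t)$. In the random case, \eqref{eq:no} holds for every solution. Accepting when $\kappa(\ff)<t/8$ is therefore correct with probability $1-o(1)$ in both cases. This contradicts Conjecture~\ref{conj}. \hfill$\blacksquare$

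\begin{thebibliography}{99}
\bibitem{MPM} K. Majumder, S. R. B. Pillai, and S. Mulleti, ``Greedy selection for heterogeneous sensors,'' arXiv:2307.00840, 2023.
\bibitem{JB} S. Joshi and S. Boyd, ``Sensor selection via convex optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 57, 2009.
\bibitem{ALSW} Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang, ``Near-optimal discrete optimization for experimental design: A regret minimization approach,'' \emph{Math. Program.}, vol. 186, 2021.
\bibitem{NST} A. Nikolov, M. Singh, and U. Tantipongpipat, ``Proportional volume sampling and approximation algorithms for A-optimal design,'' \emph{Math. Oper. Res.}, vol. 47, 2022.
\bibitem{LZ} L. C. Lau and H. Zhou, ``A local search framework for experimental design,'' \emph{SIAM J. Comput.}, vol. 51, 2022.
\bibitem{BX} N. Bansal and Y. Xu, ``Hardness of A/E-design under partition constraints,'' arXiv:2608.05468, 2026.
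\bibitem{KTT} C. Khanpour, D. Turizo, and S. Talkington, ``Making every bit count for A-optimal state estimation,'' arXiv:2604.01211, 2026.
\bibitem{RG} S. Rangan and V. K. Goyal, ``Recursive consistent estimation with bounded noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, 2001.
\bibitem{PW} A. M. Powell and J. T. Whitehouse, ``Error bounds for consistent reconstruction: Random polytopes and coverage processes,'' \emph{Found. Comput. Math.}, vol. 16, 2016.
\bibitem{YN} Y. Yi and M. Neykov, ``Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise,'' arXiv:2108.07630, 2021.
\bibitem{CS} S. Compton and T. Schramm, ``Algorithms for adaptive and heteroskedastic linear regression at the computational threshold,'' arXiv:2608.18402, 2026.
\bibitem{RDG} J. Rapp, R. M. A. Dawson, and V. K. Goyal, ``Estimation from quantized Gaussian measurements: When and how to use dither,'' \emph{IEEE Trans. Signal Process.}, vol. 67, 2019.
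\bibitem{LMY} Y. Lin, R. Martin, and M. Yang, ``On optimal designs for nonregular models,'' \emph{Ann. Statist.}, vol. 47, 2019.
\bibitem{GS} R. M. Gray and T. G. Stockham, ``Dithered quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{LC} E. L. Lehmann and G. Casella, \emph{Theory of Point Estimation}, 2nd ed. Springer, 1998.
\bibitem{Lewis} D. R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Math.}, vol. 63, 1978.
\bibitem{CP} M. B. Cohen and R. Peng, ``$\ell_p$ row sampling by Lewis weights,'' in \emph{Proc. STOC}, 2015.
\bibitem{JLLS} A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford, ``Sparsifying generalized linear models,'' in \emph{Proc. STOC}, 2024.
\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
\bibitem{BDM} C. Boutsidis, P. Drineas, and M. Magdon-Ismail, ``Near-optimal column-based matrix reconstruction,'' \emph{SIAM J. Comput.}, vol. 43, 2014.
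\bibitem{BCCFV} A. Bhaskara, M. Charikar, E. Chlamt\'a\v{c}, U. Feige, and A. Vijayaraghavan, ``Detecting high log-densities: An $O(n^{1/4})$ approximation for densest $k$-subgraph,'' in \emph{Proc. STOC}, 2010.
\bibitem{CDK} E. Chlamt\'a\v{c}, M. Dinitz, and R. Krauthgamer, ``Everywhere-sparse spanners via dense subgraphs,'' in \emph{Proc. FOCS}, 2012.
\bibitem{DMW} A. Dhawan, C. Mao, and A. S. Wein, ``Detection of dense subhypergraphs by low-degree polynomials,'' \emph{Random Struct. Algorithms}, 2025.
\bibitem{MSS} A. W. Marcus, D. A. Spielman, and N. Srivastava, ``Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem,'' \emph{Ann. of Math.}, vol. 182, 2015.
\bibitem{FY} O. Friedland and P. Youssef, ``Approximating matrices and convex bodies,'' \emph{Int. Math. Res. Not.}, 2019.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
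\bibitem{BCG} S. G. Bobkov, G. P. Chistyakov, and F. G\"otze, ``Fisher information and the central limit theorem,'' \emph{Probab. Theory Related Fields}, vol. 159, 2014.
\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{GJY} D. Ge, X. Jiang, and Y. Ye, ``A note on the complexity of $L_p$ minimization,'' \emph{Math. Program.}, vol. 129, 2011.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{Raz} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol. 27, 1998.
\bibitem{ABSS} S. Arora, L. Babai, J. Stern, and Z. Sweedyk, ``The hardness of approximate optima in lattices, codes, and systems of linear equations,'' \emph{J. Comput. Syst. Sci.}, vol. 54, 1997.
\bibitem{GLR} V. Guruswami, J. R. Lee, and A. Razborov, ``Almost Euclidean subspaces of $\ell_1^N$ via expander codes,'' \emph{Combinatorica}, vol. 30, 2010.
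\end{thebibliography}
\end{document}
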